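# Closing and opening the hard phase in a model of multi-modal learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spiked matrix can have a hard phase, in which the spike is recoverable in principle but not by approximate message passing (AMP). This work asks what happens to that phase when modalities are combined. We use the rank-one model of Keup and Zdeborová with $L$ modalities, Gaussian noise and centered sub-Gaussian priors. For jointly Gaussian latent variables, we bound the joint free energy by a weighted sum of single-modality free energies. The admissible weights are exactly the signal-to-noise ratios on or below the AMP threshold. Consequently, whatever the feature priors, the ratio of the AMP threshold to the information-theoretic threshold never exceeds its largest single-modality value. It equals one for sufficiently many identical modalities with correlations bounded away from zero. Joint Gaussianity cannot be weakened to Gaussian marginals. With Gaussian features and marginals no single modality has a hard phase, yet at any fixed common aspect ratio the largest threshold ratio over all couplings is $(C_*+o(1))L/\log L$, where $C_*\approx0.53$ is explicit.

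## 1. Introduction

Correlated modalities can reveal a signal that none of them reveals alone. Keup and Zdeborová [1] quantified this effect for spiked matrices. Their algorithmic threshold is an explicit formula that depends on the priors only through second moments. The information-theoretic threshold depends on the full priors, and they located it numerically in a sparse example. There, a hard phase separates the two thresholds, as it does for one modality.

Since both thresholds move when modalities are combined, two questions arise:

- Can the hard phase of the combination be wider than that of every modality, or can combining remove it?
- Can modalities without a hard phase produce one together, and how wide can it be?

The answers depend on how the latent variables are coupled. If they are jointly Gaussian, the algorithmic formula of [1] also bounds the information-theoretic gain, for arbitrary feature priors. If only their marginals are Gaussian, a hard phase can appear, and we find its largest width asymptotically in the number of modalities.

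Throughout, "hard phase" means the region between the information-theoretic and AMP thresholds. Its hardness for all efficient algorithms is a conjecture [2], which we neither use nor prove.

### 1.1 Spiked multi-modal model

For $z=1,\dots,L$ we observe

$$Z^z_{ij}=\frac{\lambda_z}{\sqrt{n_z}}\,w^z_iv^z_j+\xi^z_{ij},\qquad i\le n_z,\quad j\le d. \tag{1}$$

The noise entries are i.i.d. standard Gaussian. The feature weights $w^z_i$ are i.i.d. with law $P_z$. The latent vectors $(v^1_j,\dots,v^L_j)$ are i.i.d. with law $P_v$ and covariance $\Sigma$. All these families are independent, and all scalar marginals are centered and sub-Gaussian with unit variance. We let $d\to\infty$ with $d/n_z\to\alpha_z\in(0,\infty)$ and $L$ fixed. Any limit in $L$ is taken afterwards.

Write $s_z=\lambda_z^2>0$. As in [1], the effective signal-to-noise ratio (SNR) is $\tilde\lambda_z=\alpha_zs_z^2$. Modalities are called *identical* if they share $P_z$, $\alpha_z$ and $\tilde\lambda_z$. For $\tau\in(0,\infty)^L$ define

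$$\eta(\tau)=\text{largest eigenvalue of }\big(\sqrt{\tau_y}\,\Sigma_{yz}^2\sqrt{\tau_z}\big)_{y,z\le L}. \tag{2}$$

The AMP threshold is $\eta(\tilde\lambda)=1$. For $L=2$ this is the formula of [1].

### 1.2 Related work

Single-view hard phases are described in [3], and the rectangular single-view free energy was established in [4]. Reeves [5] proved a variational formula that covers (1); see also [6]. The corresponding AMP is analyzed in [7]. These results allow the thresholds of a given model to be computed. We use them to compare the joint model with its parts, uniformly over priors.

For two views, Li [8] reached the threshold of [1] by counting cycles and gave low-degree evidence of hardness below it. Du, Hu and Lepsveridze [9] gave spectral methods, with matching information-theoretic bounds for the priors they treat.

The closest result is due to Yang, Sen and Lu [10], building on [11]. For $L$ symmetric matrices they proved that (2) governs the spectral transition. They also excluded a hard phase when the joint prior has concave state evolution or strictly sub-Gaussian overlaps, and asked which priors have no gap. For the rectangular model with Gaussian latents, our results need neither condition and also apply when a gap is present. Uncorrelated but dependent latents were studied within a single view in [12].

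Several of our tools have precedents. The determinant inequality of Section 3.2 extends a consequence of the Ball–Barthe inequality [13]. The scaling argument of Appendix C is standard for monotone sub-homogeneous maps [14]. Third-moment criteria for first-order transitions appear in [3]. Appendix E uses a truncated second moment, as in work on all-or-nothing transitions [15].

### 1.3 Main contributions

For the model (1) we prove:

- A stacking inequality for jointly Gaussian latents, valid exactly for the weights with $\eta(\tau)\le1$ (Theorem 1). It implies that combining modalities never widens the gap between the recovery thresholds. Finitely many identical, uniformly correlated modalities close it (Corollary 2).
- A comparison at every level of accuracy, again for jointly Gaussian latents (Theorem 3). In particular, if no single-modality fixed-point curve has a fold, AMP with vanishing side information is Bayes-optimal for the combination.
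- The sharp asymptotics $C_*L/\log L$ of the widest gap created by coupling fully Gaussian modalities of a common aspect ratio, with explicit examples for $L=2,3$ (Theorem 4).

Section 2 collects known tools. The results are in Sections 3 and 4, and the longer proofs are in the appendices.

## 2. Methods: Free energy and state evolution

### 2.1 Free energy

For a random vector $u$ and an independent standard Gaussian vector $g$, let

$$\mathcal D(u)=\mathrm{KL}(u+g\,\|\,g)=\tfrac12\mathbb E|u|^2-I(u;u+g).$$

For $x\ge0$ and $K\in[0,\infty)^L$, set

$$\psi_z(x)=\mathcal D(\sqrt x\,w^z),\qquad \psi_v(K)=\mathcal D\big((\sqrt{K_z}\,v^z)_{z\le L}\big),$$

where $w^z\sim P_z$ and $v\sim P_v$. These functions are convex and $C^1$, with nondecreasing gradients [5,6]. By the I-MMSE relation, $f_z=2\psi_z'$ and $m_z=2\partial_z\psi_v$ are the second moments of the posterior means of $w^z$ and $v^z$. Moreover $\psi_z(x)=x^2/4+O(x^3)$ at zero [16], and $\psi_z(x)\le x/2$. Hence

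$$B_z=\sup_{x>0}\ x^{-3}\big(\psi_z(x)-x^2/4\big)_+<\infty. \tag{3}$$

Let $\psi_z^*(q)=\sup_{x\ge0}\{xq/2-\psi_z(x)\}$. For a Gaussian prior, $\psi_z$ and $\psi_z^*$ are

$$\psi_G(x)=\frac{x-\log(1+x)}2,\qquad \phi(m)=-\frac{m+\log(1-m)}2=\sum_{k\ge2}\frac{m^k}{2k}.$$

We have $\psi_G(x)\ge xm/2-\phi(m)$, with equality at $m=x/(1+x)$.

Let $F_d$ be the KL divergence of the data from pure noise, divided by $d$. Reeves's formula specializes (Appendix A) to

$$F(\tilde\lambda,\alpha):=\lim_{d\to\infty}F_d=\max_{q\in[0,1]^L}\Big\{\psi_v(s_1q_1,\dots,s_Lq_L)-\sum_z\frac{\psi_z^*(q_z)}{\alpha_z}\Big\}. \tag{4}$$

For modality $z$ alone, with a Gaussian latent and scalar parameters $\tilde\lambda=\alpha s^2$, this reads

$$F_z(\tilde\lambda,\alpha)=\max_{q\in[0,1]}\Big\{\psi_G(sq)-\frac{\psi_z^*(q)}\alpha\Big\}=\sup_{0\le m<1}\Big\{\frac{\psi_z(\sqrt{\alpha\tilde\lambda}\,m)}\alpha-\phi(m)\Big\}. \tag{5}$$

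Both expressions equal the supremum of $sqm/2-\phi(m)-\psi_z^*(q)/\alpha$ over $(q,m)$.

### 2.2 State evolution

To leave the uninformative fixed point, give AMP a Gaussian observation of every latent entry at SNR $\varepsilon$. Its state evolution [1,7] is

$$K_z^{t+1}=\varepsilon+s_z\,f_z\big(\alpha_zs_z\,m_z(K^t)\big),\qquad K^0=0. \tag{6}$$

The map is monotone and bounded, so the iterates increase to a fixed point $K^\varepsilon$. As $\varepsilon\downarrow0$ these decrease to a fixed point of the map with $\varepsilon=0$, which we call the *AMP fixed point*.

The overlaps of a fixed point $K$ are $m_z=m_z(K)$ for $v^z$ and $q_z=f_z(\alpha_zs_zm_z)$ for $w^z$. The associated mean squared error on the entries of $w^zv^{z\top}$ is $1-q_zm_z$. Linearizing (6) at zero gives $K_z\mapsto\tilde\lambda_z\sum_y\Sigma_{zy}^2K_y$, hence the threshold $\eta(\tilde\lambda)=1$.

### 2.3 Perfect correlation

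If all latents coincide, the matrices can be stacked [1]. For $L$ identical modalities with a common Gaussian latent, the free energy is therefore $F_1(L\tilde\lambda_1,\alpha_1/L)$. More generally, $F_z(\tilde\lambda_z/\tau_z,\tau_z\alpha_z)$ describes modality $z$ with $1/\tau_z$ times as many features and the same signal strength per entry.

## 3. Results: Jointly Gaussian latents

### 3.1 Terminology: The width of the hard phase

This subsection applies to any $P_v$. Bayes-optimal performance is measured by

$$O_z=\frac1{n_zd}\,\mathbb E\big\|\mathbb E[w^zv^{z\top}\mid\text{data}]\big\|_F^2=2\,\frac{\partial F_d}{\partial s_z}.$$

Each $O_z$ is nondecreasing in $s$. Integrating along a ray gives, for $\delta>0$,

$$F_d(s)\le\tfrac12\sum_zs_zO_z(s)\le\delta^{-1}F_d((1+\delta)s).$$

Thus weak recovery, meaning $\liminf\sum_zO_z>0$, is possible where $F>0$ and impossible in the interior of $\{F=0\}$.

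Multiplying all the noise by $\sigma$ divides $\tilde\lambda$ by $\sigma^4$. Let $\theta_{\rm alg}$ and $\theta_{\rm IT}$ be the values of $\sigma$ at the two thresholds. The ray through $\tilde\lambda$ meets the AMP threshold at $\tau=\tilde\lambda/\eta(\tilde\lambda)$. We define the *gap*

$$\Delta=\Big(\frac{\theta_{\rm IT}}{\theta_{\rm alg}}\Big)^4=\inf\{D>0:F(\tau/D,\alpha)=0\}. \tag{7}$$

Write $\Delta_z(\alpha)$ for the gap of modality $z$ alone at aspect ratio $\alpha$.

Always $\Delta\ge1$. Indeed, Gaussian laws minimize $\mathcal D$ at fixed covariance, so $\psi_z^*\le\phi$ and $\psi_v(K)\ge\frac14\sum_{y,z}K_yK_z\Sigma_{yz}^2-O(|K|^3)$. Let $u\ge0$ be a unit top eigenvector of the matrix defining $\eta(\tilde\lambda)$. Taking $q_z=t\sqrt{\alpha_z}\,u_z$ in (4) gives

$$F\ge\tfrac14t^2\big(\eta(\tilde\lambda)-1\big)-O(t^3). \tag{8}$$

A hard phase precedes the recovery threshold of AMP exactly when $\Delta>1$.

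### 3.2 Stacking at imperfect correlation

For the rest of Section 3, let $P_v=\mathcal N(0,\Sigma)$. Choose unit vectors $a_z$ with $a_y\cdot a_z=\Sigma_{yz}$. For $K\ge0$ put

$$A=\sum_zK_za_za_z^\top,\qquad M=A(I+A)^{-1}.$$

Gaussian conditioning gives

$$\psi_v(K)=\operatorname{tr}\psi_G(A),\qquad m_z(K)=a_z^\top Ma_z. \tag{9}$$

**Theorem 1 (stacking inequality).** *Let the latents be jointly Gaussian and let $\tau\in(0,\infty)^L$. The inequality*

$$F(\tilde\lambda,\alpha)\le\sum_z\tau_z\,F_z\big(\tilde\lambda_z/\tau_z,\ \tau_z\alpha_z\big) \tag{10}$$

*holds for all feature priors, aspect ratios and SNRs if and only if $\eta(\tau)\le1$.*

*Proof.* Suppose $\eta(\tau)\le1$. The matrix in (2) is the Gram matrix of the $\sqrt{\tau_z}\,a_za_z^\top$ in the Frobenius inner product. Therefore

$$\sum_z\tau_z(a_z^\top Wa_z)^2\le\operatorname{tr}W^2$$

for every symmetric $W$. Take $W=(M-b)_+$ with $b\ge0$. Jensen's inequality for the spectral measure of $M$ at $a_z$ gives $(m_z-b)_+\le a_z^\top Wa_z$, so

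$$\sum_z\tau_z(m_z-b)_+^2\le\operatorname{tr}(M-b)_+^2 .$$

By Taylor's formula, $\phi$ is a positive mixture of these functions:

$$\phi(m)=\frac{m^2}4+\frac12\int_0^1\frac{(m-b)_+^2}{(1-b)^3}\,\mathrm db .$$

Hence $\sum_z\tau_z\phi(m_z)\le\operatorname{tr}\phi(M)$. With (9), this gives

$$\begin{aligned}\psi_v(K)&=\tfrac12\operatorname{tr}(AM)-\operatorname{tr}\phi(M)\\&\le\sum_z\big\{\tfrac12K_zm_z-\tau_z\phi(m_z)\big\}\le\sum_z\tau_z\,\psi_G(K_z/\tau_z).\end{aligned} \tag{11}$$

Inserting (11) in (4) decouples the maximization:

$$F\le\sum_z\tau_z\max_{q\in[0,1]}\Big\{\psi_G\Big(\frac{s_z}{\tau_z}q\Big)-\frac{\psi_z^*(q)}{\tau_z\alpha_z}\Big\}.$$

By (5), this is (10).

Conversely, suppose $\eta(\tau)>1$, and take Gaussian features with $\tilde\lambda=\tau$. The left side of (10) is positive by (8). The right side vanishes by (5), since $\psi_G(x)\le x^2/4$ and $\phi(m)\ge m^2/4$. ∎

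With $K$ read as a diagonal matrix, (11) is a reverse Hadamard inequality:

$$\det(I+K^{1/2}\Sigma K^{1/2})\ge\prod_z(1+K_z/\tau_z)^{\tau_z}\qquad\text{when }\eta(\tau)\le1 .$$

The Ball–Barthe inequality [13] yields this under the stronger condition $\sum_z\tau_za_za_z^\top\preceq I$. For two equal weights and correlation $c$, that condition is $\tau_z\le1/(1+|c|)$. Theorem 1 allows $\tau_z\le1/(1+c^2)$, which is what matches the AMP threshold.

### 3.3 Recovery thresholds

**Corollary 2.** *Let the latents be jointly Gaussian, with arbitrary feature priors as in Section 1.1. Put $\tau=\tilde\lambda/\eta(\tilde\lambda)$.*

1. *The gap satisfies*
$$\Delta\le\max_z\Delta_z(\tau_z\alpha_z)\le\max_z\Delta_z(\alpha_z). \tag{12}$$
2. *If each modality is correlated with at least one other and some $\Delta_z(\alpha_z)>1$, then $\Delta<\max_z\Delta_z(\alpha_z)$.*
3. *If the modalities are identical and $|\Sigma_{yz}|\ge c>0$ for all $y,z$, then $\Delta=1$ as soon as*
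$$1+(L-1)c^2\ge36\,\alpha_1B_1^2 .$$

*Proof.* Appendix B shows that $\Delta_z(\alpha)$ is finite and nondecreasing in $\alpha$, strictly so where it exceeds one. It also shows that $\Delta_z(\alpha)=1$ when $36\alpha B_z^2\le1$.

For $D=\max_z\Delta_z(\tau_z\alpha_z)$, Theorem 1 gives

$$F(\tau/D,\alpha)\le\sum_z\tau_zF_z(1/D,\tau_z\alpha_z)=0.$$

Since $\eta(\tau)=1$, each diagonal entry $\tau_z$ of the matrix in (2) is at most one. This proves part 1.

If $\Sigma_{yz}\ne0$ for some $y\ne z$, the corresponding $2\times2$ principal submatrix has an eigenvalue above $\tau_z$. Then $\tau_z<1$, which gives part 2. For part 3, testing (2) on the constant vector gives $\tau_z\le1/(1+(L-1)c^2)$. ∎

The first inequality in (12) is an equality for identical modalities that are independent or perfectly correlated. For identical modalities with any $\Sigma$, (12) implies

$$\frac{\theta_{\rm IT}}{\theta_{\rm IT}^{\rm single}}\le\frac{\theta_{\rm alg}}{\theta_{\rm alg}^{\rm single}} .$$

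AMP therefore gains at least as much from multi-modality as the optimal estimator does. The sparse example of [1] is covered, and at any fixed sparsity part 3 removes its gap after finitely many modalities. Part 3 concerns weak recovery, and does not exclude a first-order transition at larger overlap.

### 3.4 Performance beyond the threshold

Combining modalities could still create a hard region at larger overlap. To control this, parametrize the nonzero fixed points of (6), for modality $z$ alone and $\varepsilon=0$, by $x=\alpha_zsm$. They satisfy

$$\frac{\alpha_z}x=\frac1s+\frac1{s^2f_z(x)}. \tag{13}$$

Each $x>0$ determines a unique $s=S_z(x)$. Define the *hysteresis*

$$H_z=\sup_{0<x'\le x}\Big(\frac{S_z(x')}{S_z(x)}\Big)^2 .$$

It is finite, since $S_z$ is continuous, tends to $\alpha_z^{-1/2}$ at zero, and is asymptotic to $x/\alpha_z$ at infinity. We have $H_z=1$ exactly when the curve of fixed points has no fold. For an S-shaped curve, $H_z$ is the ratio of the SNRs at the two spinodal points.

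**Theorem 3.** *Let the latents be jointly Gaussian. Fix the aspect ratios, and suppose $\tilde\lambda'_z\ge H_z\tilde\lambda_z$ for every $z$. Then the overlaps $(q',m')$ of the AMP fixed point at $\tilde\lambda'$ dominate, coordinatewise, those of every fixed point at $\tilde\lambda$ with $\varepsilon=0$. Moreover,*

$$\limsup_{d\to\infty}O_z(\tilde\lambda)\le q'_zm'_z\qquad\text{for every }z.$$

*In particular, if all $H_z=1$, the AMP fixed point attains the Bayes-optimal error for every $\Sigma$ and all SNRs.*

So the increase in SNR that overcomes hysteresis in each modality alone also suffices for any Gaussian combination. The proof, in Appendix C, treats the other modalities as an effective stacking of modality $z$, and shows that stacking cannot increase hysteresis.

## 4. Results: Comparison with non-Gaussian couplings

Now let every feature prior and every marginal of $P_v$ be standard Gaussian, with an arbitrary coupling. Each modality alone is the usual Gaussian spiked matrix. It has $\Delta_z=1$, as seen in the proof of Theorem 1. It also has $H_z=1$, since (13) becomes $\alpha_z=x/s+(1+x)/s^2$. Any hard phase is thus due to the coupling.

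For $G\sim\mathcal N(0,1)$, define

$$C_*=\max_{t>0}\ t\,\mathbb E(G^2-t)_+\approx0.53 .$$

**Theorem 4.** *Let all feature priors and latent marginals be standard Gaussian, and let $\alpha_z=\alpha$ for all $z$.*

1. *There is a coupling with $\Delta>1$ for $L=2$ when $\alpha\le1/64$, and for $L=3$ when $\alpha\le2$.*
2. *For every fixed $\alpha$, as $L\to\infty$,*
$$\sup_{P_v,\ \tilde\lambda}\Delta=(C_*+o(1))\,\frac L{\log L}.$$
*The supremum is asymptotically attained by identical modalities with uncorrelated latents.*

The proofs are in Appendices D and E. The extremal coupling in part 2 is

$$v^z=G\,h_{az}, \tag{14}$$

where $h$ is a Sylvester–Hadamard matrix of order between $L$ and $2L$, and the row $a$ is uniform and independent of $G$.

Here $\Sigma=I$, so the AMP threshold stays at $\tilde\lambda_z=1$. However, the direction of each latent vector carries at most $\log(2L)$ nats, and all $L$ modalities help to identify it. Recovery becomes possible at $\tilde\lambda_z\sim\log L/(C_*L)$. Part 2 shows that, to leading order, no coupling produces a wider gap.

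## 5. Conclusions

In the model (1), the effect of multi-modality on the hard phase depends on the joint law of the latents, beyond their marginals and covariance. For jointly Gaussian latents, the AMP threshold also delimits the weights for which imperfectly correlated modalities can be compared with stacked ones. The gap then never exceeds the largest single-modality gap. Other couplings of the same marginals can create a gap of order $L/\log L$ where no modality had one.

Gaussianity enters the bound (10) only through (11). It would be interesting to know which other latent laws, such as correlated binary labels, satisfy the analogous inequality for $\eta(\tau)\le1$. The exact largest gap for a fixed number of modalities also remains open.

## References

[1] C. Keup and L. Zdeborová. Optimal thresholds and algorithms for a model of multi-modal learning in high dimensions. arXiv:2407.03522.

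[2] L. Zdeborová and F. Krzakala. Statistical physics of inference: thresholds and algorithms. *Adv. Phys.* 65, 2016.

[3] T. Lesieur, F. Krzakala and L. Zdeborová. Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*, 2017.

[4] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[5] G. Reeves. Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.

[6] H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. arXiv:2104.05360.

[7] R. Rossetti and G. Reeves. Approximate message passing for the matrix tensor product model. arXiv:2306.15580.

[8] Z. Li. The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

[9] H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

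[10] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[11] X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.

[12] V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

[13] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.

[14] R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* 13, 1995.

[15] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

[16] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57, 2011.

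[17] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 1941.

## Appendix A. The free energy formula

We use [5, Corollary 1], rewritten for KL divergence. Let $X$ have $n$ rows, each with an observed label. Suppose the row–label pairs are i.i.d. and the rows have finite fourth moments. We observe $n^{-1/2}X^{\otimes2}\Gamma^{1/2}$ in standard Gaussian noise, where $\Gamma\succeq0$. Then the KL divergence from pure noise given the labels, divided by $n$, converges to

$$\max_{0\preceq Q\preceq\mathbb EX_1X_1^\top}\big\{\tfrac12\langle\Gamma,Q^{\otimes2}\rangle-\Psi^*(Q)\big\},\qquad \Psi^*(Q)=\sup_{R\succeq0}\big\{\tfrac12\langle R,Q\rangle-\Psi(R)\big\}.$$

Here $\Psi(R)$ is $\mathcal D(R^{1/2}X_1)$ computed given the label and then averaged. It is convex in $R$.

Take labels $0,\dots,L$ with probabilities $p_0$ and $p_z=p_0/\alpha_z$. A row with label $0$ is $(v,0)\in\mathbb R^{2L}$. A row with label $z$ is $w^z$ times the $(L+z)$-th basis vector. Let $\Gamma$ be diagonal, with entry $s_z/p_z$ at the index pair $(L+z,z)$ and zero elsewhere.

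The informative observations are those of (1), with sizes and normalizations correct up to a factor $1+o(1)$. One row or column changes the divergence by $O(1)$, and the divergence per row is Lipschitz in $s$. The limit is therefore unaffected.

With $\Psi_v(R)=\mathcal D(R^{1/2}v)$ and $R_v$ the upper-left $L\times L$ block of $R$,

$$\Psi(R)=p_0\Psi_v(R_v)+\sum_zp_z\psi_z(R_{L+z,L+z}).$$

This depends only on the diagonal blocks of $R$. Replacing $Q$ by its block-diagonal part thus cannot increase $\Psi^*$. It also preserves the constraint and $\langle\Gamma,Q^{\otimes2}\rangle$. Write the blocks of $Q$ as $p_0Q_v$ and $p_zq_z$, and divide by $p_0$. The objective becomes

$$\tfrac12\sum_zs_zq_z(Q_v)_{zz}-\Psi_v^*(Q_v)-\sum_z\psi_z^*(q_z)/\alpha_z .$$

By convexity, the maximum of the first two terms over $0\preceq Q_v\preceq\Sigma$ is $\psi_v(s_1q_1,\dots,s_Lq_L)$, attained at $Q_v=2\nabla\Psi_v$. This proves (4).

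## Appendix B. The gap of a single modality

By (5), $F_z(1/D,\alpha)=0$ if and only if, for all $x\ge0$,

$$\psi_z(x)\le\Phi_{D,\alpha}(x):=\sum_{k\ge2}\frac{D^{k/2}\alpha^{1-k/2}}{2k}\,x^k=\frac{Dx^2}4+\frac{D^{3/2}x^3}{6\sqrt\alpha}+\cdots$$

The series may equal $+\infty$. Its coefficients increase with $D$ and do not increase with $\alpha$, so $\Delta_z$ is nondecreasing. By (3), the inequality holds for large $D$, and it holds for $D=1$ if $36\alpha B_z^2\le1$.

For strict monotonicity, let $D=\Delta_z(\alpha)>1$ and $\alpha'<\alpha$. Take $D'<D$ close to $D$. The $k$-th coefficients of $\Phi_{D',\alpha'}$ and $\Phi_{D,\alpha}$ have ratio $(D'/D)^{k/2}(\alpha/\alpha')^{k/2-1}$, which exceeds one for all $k\ge3$. Hence

$$\Phi_{D',\alpha'}(x)\ge\Phi_{D,\alpha}(x)-\tfrac14(D-D')x^2+c_0x^3,$$

where $c_0>0$ can be kept fixed as $D'\uparrow D$.

For $x\ge(D-D')/(4c_0)$, the right side is at least $\psi_z(x)$. For smaller $x$, (3) gives $\psi_z(x)\le x^2/4+B_zx^3\le D'x^2/4$ once $D'$ is close enough to $D$. Thus $\Delta_z(\alpha')\le D'<D$.

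## Appendix C. Comparison of fixed points

This appendix proves Theorem 3.

**Scaling.** Let $\kappa_z(K)=m_z(K)/(1-m_z(K))$. It is nondecreasing in $K$. Discarding the other modalities gives $\kappa_z(K)\ge K_z$. Furthermore,

$$\kappa_z(tK)\ge t\,\kappa_z(K)\qquad(0<t\le1). \tag{15}$$

Indeed, scaling $K$ by $t$ replaces $M$ by $\mu(M)$, where $\mu(m)=tm/(1-(1-t)m)$ is convex. By (9) and Jensen's inequality, $m_z(tK)\ge\mu(m_z(K))$, which is (15).

**Stacking does not increase hysteresis.** Fix $z$. For $r\ge1$, let $S(x,r)$ be the unique positive solution $s$ of

$$\frac{\alpha_z}x=\frac1s+\frac1{rs^2f_z(x)}. \tag{16}$$

Then $S(x,1)=S_z(x)$. The quantity $\kappa=rSf_z(x)$ satisfies

$$S=\frac x{\alpha_z}\Big(1+\frac1\kappa\Big),\qquad\frac{\kappa^2}{1+\kappa}=\frac{r\,xf_z(x)}{\alpha_z}.$$

So $\kappa$ increases with $x$, and $\partial\log S/\partial\log r=-1/(2+\kappa)$. For $x'<x$, the ratio $S(x',r)/S(x,r)$ is therefore nonincreasing in $r$, and

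$$S(x',r)/S(x,r)\le\sqrt{H_z}. \tag{17}$$

**Domination.** Let $K$ be a fixed point at $s$ with $\varepsilon=0$. Let $K'$ be the fixed point $K^\varepsilon$ at $s'$ for some $\varepsilon>0$, where $s'_z\ge\sqrt{H_z}\,s_z$ for all $z$.

Suppose $K'\not\ge K$. Then

$$t=\min_{y:\,K_y>0}K'_y/K_y$$

lies in $(0,1)$. Let $z$ attain the minimum, and put

$$r=\kappa_z(K)/K_z\ge1,\qquad x=\alpha_zs_zm_z(K),\qquad x'=\alpha_zs'_zm_z(K').$$

Both $x$ and $x'$ are positive. Since $s'_zf_z(x')<K'_z<K_z=s_zf_z(x)$ and $s'_z\ge s_z$, we have $x'<x$. Since $K'\ge tK$, (15) gives

$$\kappa_z(K')\ge t\kappa_z(K)=rK'_z>rs'_zf_z(x').$$

Now use $1/m_z=1+1/\kappa_z$. At $K$ it gives $s_z=S(x,r)$. At $K'$ it gives

$$\frac{\alpha_z}{x'}<\frac1{s'_z}+\frac1{r\,s_z'^2f_z(x')}.$$

The right side of (16) decreases in $s$, so $s'_z<S(x',r)$. By (17), $s'_z/s_z<\sqrt{H_z}$, a contradiction.

Thus $K'\ge K$. Letting $\varepsilon\downarrow0$ and using the monotonicity of $m_z$ and $f_z$ proves the comparison of overlaps.

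**Bayes-optimal performance.** Let $q$ maximize (4), and put $K_z=s_zq_z$ and $x_z=\alpha_zs_zm_z(K)$. The convex function $\psi_v$ lies above its tangent plane at $K$. So $q$ remains a maximizer when $\psi_v$ is replaced by that plane. Hence $q_z$ maximizes $q\mapsto x_zq/2-\psi_z^*(q)$, which forces $q_z=f_z(x_z)$. Every maximizer of (4) thus gives a fixed point.

Finally, $F_d$ is convex in $s_z$. Danskin's theorem for the right derivative of (4) gives

$$\limsup_{d\to\infty}O_z\le2\,\partial^+_{s_z}F=\max_{q\text{ maximizing }(4)}q_z\,m_z(s_1q_1,\dots,s_Lq_L)\le q'_zm'_z .\qquad∎$$

## Appendix D. Two and three modalities

This appendix proves Theorem 4, part 1. Let $T_{abc}=\mathbb E[v^av^bv^c]$ and $\|T\|^2=\sum_{a,b,c}T_{abc}^2$. We claim that, as $t\downarrow0$,

$$\psi_v(t,\dots,t)\ge\frac{t^2}4\operatorname{tr}\Sigma^2-\frac{t^3}6\operatorname{tr}\Sigma^3+\frac{t^3}{12}\|T\|^2+o(t^3). \tag{18}$$

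Let $\rho_t$ be the density of $\sqrt t\,v+g$ relative to the law of $g$. Let $\bar\rho_t$ be the same density for Gaussian $v$ with covariance $\Sigma$. Since $\log\bar\rho_t$ is quadratic,

$$\psi_v(t,\dots,t)=\operatorname{tr}\psi_G(t\Sigma)+\mathbb E_g\big[\rho_t\log(\rho_t/\bar\rho_t)-\rho_t+\bar\rho_t\big].$$

Pointwise, both densities tend to one, and $\rho_t-\bar\rho_t=t^{3/2}P/6+o(t^{3/2})$. Here $P=\sum T_{abc}\mathrm{He}_{abc}$ is a Hermite polynomial of degree three, with $\mathbb EP^2=6\|T\|^2$. The integrand is nonnegative and equals $t^3P^2/72+o(t^3)$ pointwise. Fatou's lemma gives (18).

Suppose that $\sum_y\Sigma_{zy}^2=\nu$ for every $z$. For identical modalities the AMP threshold is $\tilde\lambda_z=1/\nu$. At this point take $q_z=t\sqrt{\alpha\nu}$ in (4), so that $K_z=t$. The quadratic terms cancel, leaving

$$F\ge\frac{t^3}{12}\Big(\|T\|^2-2\operatorname{tr}\Sigma^3-2L\sqrt\alpha\,\nu^{3/2}\Big)+o(t^3). \tag{19}$$

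If the bracket is positive, then $F>0$ at the AMP threshold, and continuity of $F$ gives $\Delta>1$.

**Three modalities.** Let $v^z=|G|\epsilon_z$, where the signs are independent of $G$ and uniform subject to $\epsilon_1\epsilon_2\epsilon_3=1$. The marginals are standard Gaussian, $\Sigma=I$, and $\|T\|^2=6(\mathbb E|G|^3)^2=48/\pi$. The bracket in (19) is $48/\pi-6-6\sqrt\alpha$, which is positive for $\alpha\le2$.

**Two modalities.** Let $U$ be uniform on $[-1,1]$, and set

$$U'=\begin{cases}U,&U>1/2,\\-1/2-U,&U\le1/2.\end{cases}$$

Then $U'$ is also uniform. Let $r$ be the norm of an independent standard Gaussian vector in $\mathbb R^3$, and put $v=(rU,rU')$. Both marginals are standard Gaussian, because a coordinate of a uniform point on the two-sphere is uniform on $[-1,1]$.

Direct integration gives

$$\mathbb EUU'=\tfrac5{96},\qquad\mathbb EU^2U'=\mathbb EUU'^2=\tfrac9{64},\qquad\mathbb Er^2=3,\qquad\mathbb Er^3=8\sqrt{2/\pi}.$$

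The correlation is thus $c=5/32$, and $\|T\|^2=243/(16\pi)>4.83$. For $\alpha\le1/64$, the subtracted terms in (19) total

$$4+12c^2+4\sqrt\alpha\,(1+c^2)^{3/2}<4.82 .\qquad∎$$

## Appendix E. Many modalities

This appendix proves Theorem 4, part 2.

### E.1 Lower bound

Use the coupling (14), for which $\tau_z=1$. Let $t$ attain the maximum defining $C_*$. Put $k=2(\log L)/t$ and $K_z=k/L$. The vector $u=\sqrt{k/L}\,v$ has $|u|^2=kG^2$.

To bound $I(u;u+g)$, first reveal whether $G^2>t$, at a cost of at most $\log2$. Given $G^2\le t$, the information is at most half the conditional mean of $|u|^2$. Given $G^2>t$, revealing $a$ costs at most $\log(2L)$. What remains is a scalar Gaussian channel carrying $O(\log k)$ nats. Hence

$$I(u;u+g)\le\tfrac k2\,\mathbb E[G^2;G^2\le t]+\mathbb P(G^2>t)\log L+O(\log k).$$

Since $\log L=kt/2$, it follows that

$$\psi_v(K)\ge\tfrac k2\,\mathbb E(G^2-t)_+-O(\log k)=(1-o(1))\,\frac{C_*\log L}{t^2}.$$

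Fix $\delta\in(0,1)$, and let $D=(1-\delta)C_*L/\log L$ and $\tilde\lambda_z=1/D$. Our choice of $K$ corresponds to $q_z=(k/L)\sqrt{\alpha D}\to0$. The subtracted term in (4) is

$$\frac{L\phi(q_z)}\alpha=(1+o(1))\frac{Dk^2}{4L}=(1-\delta+o(1))\,\frac{C_*\log L}{t^2}.$$

So $F>0$ for large $L$, and $\Delta\ge D$.

### E.2 A bound for vectors with small covariance

**Lemma 5.** *There are absolute constants $b_0,C$ with the following property. Let $u$ be a centered random vector, with $N=|u|^2$, $\mathbb EN^2<\infty$ and $V=\mathbb Euu^\top$. For $b\ge b_0$ and $\Lambda=\exp(b+b^{2/3})$,*

$$\mathcal D(u)\le\frac{1+b^{-1/6}}2\,\mathbb E(N-2b)_++C\big(b^4\Lambda\|V\|_F^2+b^{-7/6}\,\mathbb EN^2\big).$$

*Proof.* Put $Y=u+g$ and $k=\mathbb EN$. Let $\ell(u,y)=e^{u\cdot y-|u|^2/2}$, so that $\rho(y)=\mathbb E_u\ell(u,y)$ is the density of $Y$ relative to the law of $g$. Define

$$E_1=\{N>2b\},\qquad E_2=\{N\le2b,\ \ell>\Lambda\},\qquad E_3=\{N\le2b,\ \ell\le\Lambda\},$$

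and let $e_i^2=\mathbb E\,|\mathbb E[u\mathbf 1_{E_i}\mid Y]|^2$.

*The first two terms.* Given $u$, the variable $\log\ell(u,Y)$ has law $\mathcal N(N/2,N)$. Chebyshev's inequality gives $\mathbb P(E_2\mid u)\le Nb^{-4/3}$. By Jensen's inequality,

$$e_1^2\le\mathbb E[N;N>2b],\qquad e_2^2\le b^{-4/3}\,\mathbb EN^2 .$$

*The third term.* Let $\ell_u(y)=\ell(u,y)\mathbf 1_{E_3}$ and $J(y)=\mathbb E_u[u\,\ell_u(y)]$. Then $\mathbb E[u\mathbf 1_{E_3}\mid Y]=J(Y)/\rho(Y)$, and its squared norm is at most $2b$.

The event $\rho(Y)<b^{-3}$ has probability at most $b^{-3}$. It is empty if $k\le1$, because centering and Jensen's inequality give $\rho\ge e^{-k/2}$. Splitting on this event yields

$$e_3^2\le2b^{-2}k^2+b^3\,\mathbb E|J(g)|^2. \tag{20}$$

Next, $\operatorname{Var}_g\ell_u(g)\le\Lambda N$. For $N\ge1$ this follows from $\mathbb E_g\ell_u^2\le\Lambda$. For $N<1$ we have $|\ell_u-1|\le|\ell-1|$, so the variance is at most $e^N-1\le\Lambda N$.

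Gebelein's inequality [17] states that functions of two jointly Gaussian scalars are, in absolute value, no more correlated than the scalars themselves. Since $\ell_u(g)$ depends on $g$ only through $u\cdot g$,

$$|\operatorname{Cov}_g(\ell_u,\ell_{u'})|\le\Lambda\,|u\cdot u'| .$$

Also $\mathbb E_g\ell_u=1-p(u)$, where $p(u)=\mathbb P(E_1\cup E_2\mid u)\le\min(1,N)$. For an independent copy $u'$ we have $\mathbb E(u\cdot u')^2=\|V\|_F^2$. Using $\mathbb Eu=0$, we obtain

$$\mathbb E|J(g)|^2\le|\mathbb E[u\,p(u)]|^2+\Lambda\|V\|_F^2 .$$

By Cauchy–Schwarz,

$$|\mathbb E[u\,p(u)]|^2\le\|V\|_{\rm op}\,\mathbb Ep^2\le\|V\|_F\,k\le\Lambda\|V\|_F^2+k^2/\Lambda .$$

Combining these bounds with (20) and $k^2\le\mathbb EN^2$ gives

$$(e_2+e_3)^2\le C\big(b^3\Lambda\|V\|_F^2+b^{-4/3}\,\mathbb EN^2\big).$$

*Integration.* Since $(e_1+e_2+e_3)^2\le(1+b^{-1/6})e_1^2+(1+b^{1/6})(e_2+e_3)^2$,

$$\mathbb E\,|\mathbb E[u\mid Y]|^2\le(1+b^{-1/6})\,\mathbb E[N;N>2b]+C\big(b^4\Lambda\|V\|_F^2+b^{-7/6}\,\mathbb EN^2\big).$$

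Apply this to $\sqrt t\,u$, divide by $t$, and insert it in the I-MMSE identity

$$\mathcal D(u)=\frac12\int_0^1\mathbb E\,|\mathbb E[u\mid\sqrt t\,u+g]|^2\,\mathrm dt .$$

The lemma follows, because $\int_0^1N\mathbf 1\{tN>2b\}\,\mathrm dt=(N-2b)_+$. ∎

### E.3 Upper bound

Fix any coupling with standard Gaussian marginals and any $\tau$ with $\eta(\tau)=1$. For nonzero $K\ge0$, put

$$u=(\sqrt{K_z}\,v^z)_z,\qquad k=\sum_zK_z,\qquad R^2=\sum_zK_z^2/\tau_z .$$

By (2), $\|V\|_F^2=\sum_{y,z}K_yK_z\Sigma_{yz}^2\le R^2$. Since all $\tau_z\le1$, Cauchy–Schwarz gives $k^2\le LR^2$.

The variable $N=|u|^2$ is a convex combination of the $k(v^z)^2$, each distributed as $kG^2$. Jensen's inequality gives

$$\mathbb EN^2\le3k^2,\qquad\mathbb E(N-2b)_+\le\mathbb E(kG^2-2b)_+\le\frac{C_*k^2}{2b}.$$

Apply Lemma 5 with $b=\log L-2(\log L)^{2/3}$. Then $\Lambda\le L\exp(-(\log L)^{2/3})$, so both error terms are $o(L/\log L)\,R^2$. Uniformly in the coupling, $\tau$ and $K$,

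$$\psi_v(K)\le(C_*+o(1))\,\frac L{\log L}\cdot\frac{R^2}4 .$$

At $\tilde\lambda=\tau/D$, with $K_z=s_zq_z$, the subtracted term in (4) is

$$\sum_z\frac{\phi(q_z)}\alpha\ge\sum_z\frac{q_z^2}{4\alpha}=\frac{DR^2}4 .$$

Hence $F=0$ for some $D=(C_*+o(1))L/\log L$ that depends only on $L$. Together with Appendix E.1, this proves the theorem. ∎
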